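# FROM PARITIES TO QUOTAS: THE OPTIMAL REVIEW LOAD OF MONOTONE PROTOCOLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Review tasks that involve many papers at once can reveal the quality of $n$ papers with a constant number of noisy reports per paper. Reviewing each paper separately takes order $\ln n$ reports. The saving comes from questions such as parities, whose answer can change from yes to no when a paper improves.

We ask how much of it survives when every task is *monotone*, so that this never happens. The answer depends on how well the rate of good papers is known in advance.

- When the rate is known to lie in $[\alpha,\beta]$, we determine the optimal load ratio of monotone parallel protocols up to a factor $1+o(1)$. It equals the Shannon limit exactly when $\beta-\alpha=o(1/\ln n)$, and it is bounded exactly when $\beta-\alpha=O(1/\ln n)$.
- When the rate is unknown, monotone parallel protocols do not improve on direct review, even in the leading constant.
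- With two phases, monotone tasks achieve the optimal constant load ratio with no knowledge of the rate. One round of adaptivity is therefore worth a factor $\Theta(\ln n)$.

## 1 INTRODUCTION

*From Crowds to Codes* (Anonymous) models a conference as a coding problem. The qualities of the papers form a message, the true answers to the review tasks form a codeword, and the reviewers add noise. That paper shows that isolated protocols need $\Theta(\ln n)$ tasks per paper, that joint protocols need only a constant $\lambda^*$, and that adaptivity does not lower this constant.

Its joint protocols are general error-correcting codes, and the suggested implementation asks whether a set contains an even number of good papers. Evaluative questions look different: "Is this paper good?", "Are all of these good?", "Does this track have enough good papers to fill a session?" In each case, improving a paper cannot spoil the answer. What is the optimal load if only questions with this property may be asked?

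The obstacle is that a monotone task can be used up. As the rate of good papers rises from 0 to 1, the probability of a yes rises by at most 1. A task responds to individual papers only at rates where this probability is still rising. A conference that does not know its rate must provide responsive tasks for every rate it considers possible.

**Technical contributions.** We turn this obstacle into an exact trade-off.

- Theorem 4.1 gives the optimal monotone parallel load as the value of an explicit optimization problem with two constraints. It covers all interval widths and any finite mixture of noise levels.
- The lower bound rests on Lemma 4.3, which bounds the *average* number of answers that must change when one paper changes.
- The upper bound rests on Lemma 4.4. It combines a counter with a random code, so that the same monotone tasks carry information and protect individual papers.
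- Theorem 5.1 shows that about $\sqrt n$ preliminary direct reviews remove the entire cost of monotonicity.

**Conceptual contributions.** With monotone tasks and an unknown rate, constant load requires both jointness and adaptivity. The first phase also acquires a new purpose. It measures the submission pool, and it need not decide or shortlist any paper.

## 2 RELATED WORKS

Apart from Anonymous, the closest work concerns monotone codes for hardness amplification (Buresh-Oppenheim et al., 2006; Gopalan & Guruswami, 2007). Those papers study approximate decoding from adversarial errors. We study exact recovery under random noise, and we know of no earlier determination of the optimal length of a monotone code in this setting. The idea that knowing the input weight removes the cost of monotonicity is familiar from slice functions (Berkowitz, 1982).

Mazumdar et al. (2014, Theorem 8) consider the *largest* number of code bits that change when one of $n$ message bits changes. They prove that reliability at noise level $q$ forces this number to be at least $(1-o(1))\ln n/\ln\frac{1-q}{q}$. Monotonicity controls only the average number, and we need the exact constant, so we prove a separate bound. For single-bit queries, Feige et al. (1994) show that logarithmic load is necessary even with full adaptivity.

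We borrow several ideas. Lemma 4.3 uses the theorem of Friedgut et al. (2002), a coupling in the spirit of quiet planting (Krzakala & Zdeborová, 2009), and a spread random set as in Frankston et al. (2021). Random monotone DNFs as noise-sensitive functions go back to Talagrand (1996). Giving every item an equal number of tests is known to help in group testing (Johnson et al., 2019). Approximate recovery followed by a clean-up is standard in community detection (Abbe et al., 2016).

## 3 MONOTONE REVIEW PROBLEM

The qualities form a vector $z\in\{0,1\}^n$, where 1 means good. Its *density* is its fraction of ones. At *rate* $\pi$, the qualities are independent and each equals 1 with probability $\pi$. Anonymous treats $\pi=1/2$.

Task $i$ is a function $f_i:\{0,1\}^n\to\{0,1\}$. Its report $y_i$ is $f_i(z)$, flipped independently with probability $q_i$. A fraction $\mathcal D(q)$ of the $m$ tasks have noise level $q$, where $\mathcal D$ is a fixed distribution with finite support in $(0,1/2)$. We ignore rounding in these fractions. The *load ratio* is $\lambda=m/n$, and $P_e(\pi)=\Pr[\hat z\ne z]$ is the error probability of the inferred vector at rate $\pi$.

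### 3.1 REVIEW AND INFERENCE PROTOCOLS

A protocol is *monotone* if $z\le z'$ implies $f_i(z)\le f_i(z')$ for every task it issues. It is *parallel* if all tasks are chosen before any report arrives. It is *two-phase* if a second batch may depend on the reports of the first. Protocols may use a random seed that is independent of $z$ and available for inference. The inference rule is unrestricted.

### 3.2 THE LOAD FUNCTION

Let $h$ be the binary entropy in bits. For $v\in[0,1]$, put
$$B(q)=\tfrac12\ln\frac1{4q(1-q)},\qquad C(q,v)=h\Big(\frac{1-(1-2q)v}{2}\Big)-h(q).$$
Write $\bar B=\sum_q\mathcal D(q)B(q)$. The unrestricted optimum at rate $1/2$ is $\lambda^*=\big(\sum_q\mathcal D(q)C(q,0)\big)^{-1}$.

For $H,\kappa\ge0$, let $\Lambda(H,\kappa)$ be the least $\lambda\ge 0$ for which some numbers $v_q\in[0,1]$ satisfy
$$\lambda\sum_q\mathcal D(q)\,C(q,v_q)\ge H,\qquad \lambda\sum_q\mathcal D(q)\,B(q)\,v_q\ge\kappa. \tag{1}$$
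Here $v_q$ stands for the rise in a task's probability of a yes across the interval of possible rates. A large rise makes the task responsive, but it also makes the answer predictable near an end of the interval. With a single noise level and $H>0$, $\Lambda$ is the solution of $\Lambda\cdot C\big(q,\kappa/(B(q)\Lambda)\big)=H$.

**Proposition 3.1.** *The function $\Lambda$ is nondecreasing, homogeneous of degree one and Lipschitz. It satisfies*
$$\max\{H\lambda^*,\ \kappa/\bar B\}\le\Lambda(H,\kappa)\le H\lambda^*+\kappa/\bar B,$$
*and $\Lambda(H,\kappa)>H\lambda^*$ whenever $\kappa>0$.*

## 4 OPTIMIZING THE LOAD RATIO

Our main result identifies $\Lambda$ as the optimal load.

**Theorem 4.1.** *Fix $\gamma\in(0,1/2)$. Let $[\alpha,\beta]\subseteq[\gamma,1-\gamma]$ depend arbitrarily on $n$, and set*
$$H=\frac{h(\alpha)+h(\beta)}2,\qquad \kappa=(\beta-\alpha)\ln n.$$

1. *Every monotone parallel protocol with $P_e(\pi)\le\epsilon$ for all $\pi\in[\alpha,\beta]$ has load ratio at least $\big(1-\epsilon/h(\gamma)-o(1)\big)\Lambda(H,\kappa)$.*
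2. *Some monotone parallel protocol with load ratio $(1+o(1))\Lambda(H,\kappa)$ has $P_e(\pi)=o(1)$ uniformly on $[\alpha,\beta]$.*

**Corollary 4.2.** *For vanishing error, the optimal monotone parallel load ratio is $H\lambda^*+o(1)$ if and only if $\kappa\to0$. It is bounded if and only if $\kappa$ is bounded. If the error must vanish uniformly over all rates in $(0,1)$, it is $(1+o(1))\ln n/\bar B$, which direct review attains.*

We first describe the lower bound. Let $s_i(z)$ be the number of papers whose change alone would change $f_i(z)$. For a monotone task, the rise across $[\alpha,\beta]$ is the integral of $\mathbb E_\pi s_i$. Integrating the next lemma therefore gives the second constraint in (1). Fano's inequality at the two endpoints gives the first.

**Lemma 4.3.** *Every deterministic parallel protocol, monotone or not, satisfies*
$$\frac1n\sum_i B(q_i)\,\mathbb E_\pi s_i(z)\ \ge\ \big(1-P_e(\pi)-o(1)\big)\ln n .$$
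*The $o(1)$ term is uniform over protocols and over $\pi\in[\gamma,1-\gamma]$.*

It is not enough to compare $z$ with its neighbours, because a few shared tasks can rule out all of them together. The proof instead finds rival vectors that differ from $z$ in polynomially many papers.

For the upper bound, independent random tasks carry information well, but they protect some papers less than others. Quota questions ("are at least $t$ of these papers good?") protect papers evenly, but they carry little information. Using both kinds side by side would cost the sum $H\lambda^*+\kappa/\bar B$, so we merge them.

Take a set $S$ of papers, an integer $t_0$, and monotone *gates* $L_i\le U_i$ for $i=1,\dots,k$. Define
$$f_i=L_i\vee\Big(U_i\wedge \mathbf 1\Big\{\sum_{j\in S}z_j+\sum_{i'<i}L_{i'}+\sum_{i'>i}U_{i'}\ge t_0\Big\}\Big). \tag{2}$$
These tasks are monotone. Call $i$ *open* at $z$ if $L_i(z)=0$ and $U_i(z)=1$. If $i$ is not open, then $f_i=L_i=U_i$. If $i$ is the $\nu$-th open index, the two gate sums in (2) add up to $\sum_{i'}U_{i'}-\nu$. Hence
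$$f_i(z)=1\iff \nu\le R(z):=\sum_{j\in S}z_j+\sum_{i'}U_{i'}(z)-t_0. \tag{3}$$
The answers thus follow the code $U$ up to a cut and the code $L$ after it. Making one paper of $S$ good, with the gates unchanged, moves the cut past exactly one open index, provided the cut is in range. Random gates give the following lemma.

**Lemma 4.4.** *Fix $\gamma,H,\kappa>0$ and $\lambda>\Lambda(H,\kappa)$. For each $\alpha\in[\gamma,1-\gamma]$ with $h(\alpha)\le H$, there is a monotone parallel protocol with load ratio $\lambda+o(1)$ and the following property. Let $z$ have density $a\in[\alpha,\alpha+\kappa/\ln n]$, and let the inference rule be given a fixed number $\hat a$ with $|\hat a-a|\le n^{-1/5}$. Then the error probability is $o(1)$, uniformly in $\alpha$, $z$ and $\hat a$.*

The hint $\hat a$ is cheap. It comes from $\lceil\sqrt n\rceil$ direct reviews issued in the same batch.

## 5 TWO-PHASE REVIEW PROTOCOLS

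If those direct reviews are collected first, the remaining tasks can be aimed at a narrow interval.

**Theorem 5.1.** *There is a monotone two-phase protocol with load ratio $\lambda^*+o(1)$ whose error probability is $o(1)$ uniformly over all $z\in\{0,1\}^n$. Its first phase consists of $O(\sqrt n)$ direct reviews.*

This load is optimal even among fully adaptive protocols with arbitrary tasks (Anonymous, Theorem 4.5). By Corollary 4.2, the same guarantee in one monotone phase costs $(1+o(1))\ln n/\bar B$.

## 6 CONCLUSION AND DISCUSSION

For monotone parallel protocols, uncertainty about the rate enters the optimal load through the single quantity $(\beta-\alpha)\ln n$. As it grows, the load moves from the Shannon limit to the cost of direct review. A short first phase removes the uncertainty.

The results are asymptotic and concern information only. We keep the assumption that noise does not depend on the task, although the tasks (2) are far harder than a direct review. Our inference rule uses exhaustive search. Comparison tasks increase in one paper and decrease in another, so Theorem 4.1 does not cover them.

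## A PRELIMINARY

Throughout, $\ell=\ln n$ and $n$ is large. Implied constants depend only on $\mathcal D$ and on parameters declared fixed. The vector $z^F$ is $z$ with the coordinates in $F$ flipped, and $z^j=z^{\{j\}}$. Let $\mathrm{Piv}_i=\{j:f_i(z^j)\ne f_i(z)\}$, so that $s_i(z)=|\mathrm{Piv}_i|$. The *weight* of a set $A$ of tasks is $\|A\|=\sum_{i\in A}B(q_i)$, which is $\Theta(|A|)$.

**Lemma A.1** (Bhattacharyya bound). *Suppose the true answers for $z$ and $z'$ differ exactly on $A$. When the truth is $z$, the probability that $z'$ has likelihood at least that of $z$ is at most $e^{-\|A\|}$.*

This is Markov's inequality applied to the square root of the likelihood ratio.

Let $\hat f(S)$ denote the orthonormal Fourier coefficients at rate $\pi$, and let $W(f)=\sum_{|S|\ge2}\hat f(S)^2$. The following facts are standard (O'Donnell, 2014, Chapters 3 and 8).

**Lemma A.2.** *Let $f$ be a task with sensitivity $s$.*

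1. *$\sum_S|S|\hat f(S)^2=\pi(1-\pi)\,\mathbb E_\pi s$.*
2. *If the coordinates outside $J$ are fixed at random, the restricted function has expected $W$ equal to $\sum_{S:\,|S\cap J|\ge2}\hat f(S)^2$.*
3. *(Margulis–Russo) If $f$ is monotone, then $\frac{d}{d\pi}\mathbb E_\pi f=\mathbb E_\pi s$.*

**Theorem A.3** (Friedgut et al., 2002; Nayar, 2014, Theorem 2). *For $\pi\in[\gamma,1-\gamma]$ and every Boolean $f$, some Boolean $\varphi$ depending on at most one coordinate satisfies $\Pr_\pi[f\ne\varphi]=O_\gamma(W(f))$.*

Nayar states this as an $L^2$ bound, valid when $W(f)$ is below a constant depending on the bias. Rounding his approximant gives the form above. For larger $W(f)$ the claim is trivial.

## B PROOFS AND DETAILS FOR SECTION 3

*Proof of Proposition 3.1.* The minimum exists by compactness. Monotonicity and homogeneity are immediate from (1).

The function $C(q,\cdot)$ is concave, strictly decreasing and zero at 1. Hence $\Lambda(H,0)=H\lambda^*$ and $\Lambda(0,\kappa)=\kappa/\bar B$. If $(\lambda,v)$ and $(\lambda',v')$ are feasible for two pairs, then by concavity $\big(\lambda+\lambda',\frac{\lambda v+\lambda'v'}{\lambda+\lambda'}\big)$ is feasible for their sum. So $\Lambda$ is subadditive, which gives the displayed bounds and the Lipschitz property.

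Finally, $\lambda=H\lambda^*$ forces $\lambda v_q=0$ for every $q$, and hence $\kappa=0$. ∎

## C PROOFS AND DETAILS FOR SECTION 4

### C.1 AVERAGE SENSITIVITY

*Proof of Lemma 4.3.* Put $\sigma(z)=\frac1n\sum_iB(q_i)s_i(z)$. We may assume $\mathbb E\sigma\le\ell$, so that $\sum_i\mathbb Es_i=O(n\ell)$. Fix $\delta\in(0,1/10)$, and call $z$ *weak* if $\sigma(z)\le(1-8\delta)\ell$. It suffices to prove
$$\Pr[z\text{ is weak and }\hat z=z]=o(1). \tag{4}$$
Indeed, (4) gives $\mathbb E\sigma\ge(1-8\delta)(1-P_e-o(1))\ell$, and $\delta$ is arbitrary.

**Step 1: scheduling the tasks of each paper.** Let $M=\lfloor\sqrt\ell\rfloor$ and $\theta=\ell/M$. Draw an independent uniform $\xi\in[0,1]$, and set $p_t=e^{-(t+\xi)\theta}$ for $0\le t\le M$. Let $\mathcal T$ be the set of integers in $[\delta M,(1-\delta)M]$. For $T\in\mathcal T$ we have $p_Tn\ge n^{\delta/2}$. Define the sets
$$A_{j,t}=\{i:\ j\in\mathrm{Piv}_i,\ \ s_i(z)\le1/p_t,\ \ s_i(z^j)\le 1/p_t\},$$
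which increase with $t$.

For $t=1,\dots,M$, a task is *waiting* for $j$ if it lies in $A_{j,t-1}$ and in no earlier batch of $j$. The $t$-th *batch* of $j$ is an inclusion-maximal set of waiting tasks of weight at most $(1-2\delta)\theta$, chosen by a fixed rule. A batch either takes all waiting tasks or has weight at least $c:=(1-3\delta)\theta$.

For a sequence $(a_t)$ with $a_{-1}=0$, put
$$Q_T(a)=\max_{0\le t\le T}\big[a_T-a_{t-1}-(T-t)c\big].$$
Let $Q_{j,T}$ be its value for $a_t=\|A_{j,t}\|$. Let $t\le T$ be the last step whose batch took all waiting tasks, with $t=0$ if there is none. The first $T$ batches then weigh at least $a_{t-1}+(T-t)c$. Therefore
$$\text{the tasks of }A_{j,T}\text{ outside the first }T\text{ batches weigh at most }Q_{j,T}. \tag{5}$$

Let $G_T=\{j:Q_{j,T}\le c\}$, which depends only on $(z,\xi)$. We claim that
$$\text{if }z\text{ is weak, at least }\delta^2M/2\text{ levels }T\in\mathcal T\text{ have }|G_T|\ge\delta^2n/2. \tag{6}$$

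By Markov's inequality, at least $\delta n$ papers have $a_M\le(1-7\delta)\ell$. For such a paper $j$, the sequence $ct-a_t$ rises by at most $c$ per step and by at least $4\delta\ell$ between $t=-1$ and $t=M$. It therefore reaches a new maximum at least $4\delta M$ times. At least $\delta M$ of these times $T$ lie in $\mathcal T$, and at each of them $j\in G_T$. So $\sum_{T\in\mathcal T}|G_T|\ge\delta^2nM$, which implies (6).

**Step 2: selecting papers with misleading reports.** We construct sets $J_0\supseteq\dots\supseteq J_M$. Put each paper in $J_0$ independently with probability $p_0$.

At step $t$, each $j\in J_{t-1}$ *claims* those tasks $i$ of its $t$-th batch for which $\mathrm{Piv}_i\cap J_{t-1}=\{j\}$. No task is claimed twice, since no other paper of $\mathrm{Piv}_i$ remains.

Call a claim *misleading* if, at every noise level, at least half of its reports are wrong. The empty claim is misleading. Reversing all true answers in a misleading claim does not decrease the likelihood.

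Among $k$ tasks of noise level $q$, exactly $\lceil k/2\rceil$ reports are wrong with probability at least $\sqrt q\,e^{-kB(q)}/(k+1)$. So a given claim is misleading with a probability $P_{j,t}$ satisfying
$$P_{j,t}\ge e^{-(1-2\delta)\theta}\,\theta^{-O(1)}\ge e^{-(1-\delta)\theta}.$$
Draw independent uniform variables $V_{j,t}\in[0,1]$. Keep $j$ in $J_t$ if its claim is misleading and $V_{j,t}\le e^{-\theta}/P_{j,t}$.

The claims at each step are disjoint, and their noise has not been examined before. So, given the past, papers survive independently with probability exactly $e^{-\theta}$. Hence, given $\xi$, the sets $J_t$ are ordinary successive random thinnings of densities $p_t$, **independent of $z$**.

On the other hand, survival requires $V_{j,t}\le e^{-\delta\theta}$, and these variables are independent of $(z,y)$. Thus, for every set $F$ and every $T\in\mathcal T$,
$$\Pr[F\subseteq J_T\mid z,y]\le e^{-\delta\theta T|F|}\le n^{-\delta^2|F|}. \tag{7}$$

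**Step 3: restricted tasks are close to direct reviews.** Fix the coordinates outside $J_t$ according to $z$. Let $\varphi_{i,t}$ be the approximant that Theorem A.3 gives for the restriction of $f_i$, chosen by a fixed rule. For $j\in J_t$, let
$$O_{j,t}=\{i:\varphi_{i,t}\text{ depends on coordinate }j\}.$$
These sets do not depend on the values of $z$ inside $J_t$.

Call task $i$ *regular at level $t$* if both of the following hold.

- (R1) $f_i(z)=\varphi_{i,t}(z)$, $\ s_i(z)\le1/p_t$, and $|\mathrm{Piv}_i\cap J_t|\le1$.
- (R2) For every $j\in J_t$, we have $i\in A_{j,t}$ if and only if $i\in O_{j,t}$.

Condition on $\xi$. With $\psi(x)=\min(x^2,1)$, put
$$\omega_{i,t}=\sum_S\hat f_i(S)^2\,\psi(p_t|S|)+\mathbb E\,\psi(p_ts_i(z)).$$
A set of size $s$ meets $J_t$ at least twice with probability at most $\psi(p_ts)$. Lemma A.2(2) and Theorem A.3 therefore show that (R1) fails with probability $O(\omega_{i,t})$.

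Let $N=|\{j\in J_t:i\in A_{j,t}\}|$. Since $N=0$ when $p_ts_i(z)>1$, we have $\mathbb E[N(N-1)]\le\omega_{i,t}$. We will also use that flipping one coordinate changes the probability of $z$ by a factor of at most $1/\gamma$. Condition (R2) can fail in two ways.

- Suppose $i\in O_{j,t}\setminus A_{j,t}$. Then (R1) fails at $z$ or at $z^j$. The restriction determines $j$, so this has probability $O(\omega_{i,t})$.
- Suppose $i\in A_{j,t}\setminus O_{j,t}$. Then $f_i\neq\varphi_{i,t}$ at $z$ or at $z^j$. The supposition is unchanged by flipping $z_j$. So the expected number of such $j\in J_t$ is at most $(1+1/\gamma)\,\mathbb E\big[N\mathbf 1\{f_i(z)\ne\varphi_{i,t}(z)\}\big]$. This is $O(\omega_{i,t})$, because $N\le1+N(N-1)$.

Thus task $i$ is irregular with probability $O(\omega_{i,t})$.

For $j\in J_t$, let $\chi_{j,t}$ count the tasks in $A_{j,t}\cup O_{j,t}$ that are irregular at level $t$. An irregular task is counted by at most $2+N(N-1)$ papers. Hence
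$$\mathbb E\Big[\sum_{j\in J_t}\chi_{j,t}\,\Big|\,\xi\Big]=O\Big(\sum_i\omega_{i,t}\Big). \tag{8}$$

We now average over $\xi$. For every $s\ge0$,
$$\mathbb E_\xi\sum_t\frac{\psi(p_ts)}{p_t}\le\frac s\theta\int_0^\infty\frac{\psi(x)}{x^2}\,dx=\frac{2s}\theta.$$
Together with Lemma A.2(1), this gives
$$\mathbb E_\xi\sum_{t}\sum_i\frac{\omega_{i,t}}{p_tn}=O(\ell/\theta)=O(\sqrt\ell). \tag{9}$$

**Step 4: constructing a rival.** Fix $T\in\mathcal T$. For $j\in J_T$, put $\chi_j=\sum_{t\le T}\chi_{j,t}$, and let $\tilde Q_{j,T}$ be $Q_T$ evaluated at $a_t=\|O_{j,t}\|$. By (R2),
$$|\tilde Q_{j,T}-Q_{j,T}|=O(\chi_j). \tag{10}$$

Let $\tilde G_T=\{j\in J_T:\tilde Q_{j,T}\le\ell^{3/4}\}$. Resample the coordinates of $z$ in $\tilde G_T$ at rate $\pi$, and let $F_T$ be the set of those that change. The rival is $z^{F_T}$.

Condition on $\xi$, on $J_0,\dots,J_T$, and on $z$ outside $J_T$. This determines $\tilde G_T$. Inside $J_T$ the rival therefore has the product law at rate $\pi$, and $|F_T|$ is binomial with parameters $|\tilde G_T|$ and $2\pi(1-\pi)$.

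Let $X_T$ be the sum of three quantities:

- the number of tasks irregular at level $T$;
- the number of tasks with $f_i\ne\varphi_{i,T}$ at the rival;
- $\sum_{j\in J_T}\chi_j$.

Given $\xi$, the first two have mean $O(\sum_i\omega_{i,T})$. Given $(z,\xi,J_t)$, each paper of $J_t$ lies in $J_T$ with probability $p_T/p_t$. So (8) and (9) yield $\mathbb E[X_T/(p_Tn)]=O(\sqrt\ell)$. In particular, the expected number of levels with $X_T>\ell^{2/3}p_Tn$ is $o(M)$.

Combine this with (6), Markov's inequality and Chernoff bounds. Outside an event of probability $o(1)$, if $z$ is weak then some $T\in\mathcal T$ satisfies
$$X_T\le\ell^{2/3}p_Tn\qquad\text{and}\qquad |G_T\cap J_T|\ge\delta^2p_Tn/4.$$
By (10), only $O(X_T/\ell^{3/4})=o(p_Tn)$ papers of $G_T\cap J_T$ lie outside $\tilde G_T$. A further Chernoff bound, with a union bound over levels, gives $|F_T|=\Omega(p_Tn)$ at this level.

Apart from at most $X_T$ exceptions, the tasks that distinguish $z$ from the rival are exactly those in $\bigcup_{j\in F_T}O_{j,T}$. Let $K_j\subseteq A_{j,T}$ be the union of the first $T$ claims of $j$. A task in the $t$-th batch goes unclaimed only if it is irregular at level $t-1$. So by (5), (10) and (R2), for $j\in F_T$ the sets $K_j$ and $O_{j,T}$ differ in $O(\ell^{3/4}+\chi_j)$ tasks.

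It follows that the set of distinguishing tasks differs from a disjoint union of misleading claims in $O(\ell^{3/4}|F_T|)$ tasks. Each of these affects the log-likelihood ratio by $O(1)$, and the prior contributes $O(|F_T|)$.

Let $\mu(\cdot\mid y)$ be the posterior, and put $\varrho(F)=\mu(z^F\mid y)/\mu(z\mid y)$. We have shown that, outside an event of probability $o(1)$, if $z$ is weak then
$$\text{some }T\in\mathcal T\text{ has }F_T\ne\emptyset\text{ and }\varrho(F_T)\ge n^{-\delta^2|F_T|/2}. \tag{11}$$

**Step 5: the truth has small posterior probability.** Since $F_T\subseteq J_T$, the bound (7) shows that the conditional probability of (11) given $(z,y)$ is at most
$$M\sum_{F\ne\emptyset}n^{-\delta^2|F|}\cdot n^{\delta^2|F|/2}\varrho(F)\le\frac{M\,n^{-\delta^2/2}}{\mu(z\mid y)}.$$
Hence the probability that $z$ is weak and $\mu(z\mid y)\ge1/\ell$ is $o(1)$. For any inference rule, the probability that $\hat z=z$ and $\mu(z\mid y)<1/\ell$ is at most $1/\ell$. This proves (4). ∎

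### C.2 THE LOWER BOUND

*Proof of Theorem 4.1(1).* Fix the seed, and put $v_i=\mathbb E_\beta f_i-\mathbb E_\alpha f_i\in[0,1]$. Lemma A.2(3) and Lemma 4.3 give
$$\frac1n\sum_iB(q_i)v_i\ge\ell\int_\alpha^\beta\big(1-P_e(\pi)-o(1)\big)\,d\pi. \tag{12}$$

At any rate $\pi$, Fano's inequality and subadditivity of entropy give
$$n\big(h(\pi)-P_e(\pi)\big)-1\le I(z;y)\le\sum_i\big[h(\mathbb E_\pi y_i)-h(q_i)\big].$$
We have $\mathbb E_\beta y_i-\mathbb E_\alpha y_i=(1-2q_i)v_i$. By symmetry and concavity of $h$,
$$\frac{h(\mathbb E_\alpha y_i)+h(\mathbb E_\beta y_i)}2=\frac{h(\mathbb E_\alpha y_i)+h(1-\mathbb E_\beta y_i)}2\le h\Big(\frac{1-(1-2q_i)v_i}2\Big).$$
Averaging the two endpoints therefore yields
$$\frac1n\sum_iC(q_i,v_i)\ge H-\frac{P_e(\alpha)+P_e(\beta)}2-\frac1n. \tag{13}$$

Average (12) and (13) over the seed. Let $v_q$ be the mean of $v_i$ over the seed and over the tasks of level $q$. By concavity of $C(q,\cdot)$, the constraints (1) hold with right-hand sides $H-\epsilon-1/n$ and $(1-\epsilon-o(1))\kappa$. Since $h(\gamma)\le H\le 1$, monotonicity and homogeneity of $\Lambda$ finish the proof. ∎

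### C.3 A PROTOCOL FOR A NARROW INTERVAL

*Proof of Lemma 4.4.* Since $\lambda>\Lambda(H,\kappa)$, we can fix $v_q\in(0,1)$ that make both inequalities in (1) strict. Set
$$w=\kappa/\ell,\quad G=\lfloor n/\ell^5\rfloor,\quad b=n/G,\quad \Delta=\ell^{7/2},\quad r=\lceil\ell^{1/4}\rceil,\quad \eta=\ell^{-8}.$$

**Review protocol.** A *random DNF of intensity $\rho$* is the OR of a Poisson number of terms, with mean $\rho\alpha^{-r}$. Each term is the AND of $r$ independently and uniformly chosen papers. On a vector of density $a\in[\alpha,\alpha+w]$, this function vanishes with probability
$$\exp\big(-\rho(a/\alpha)^r\big)=e^{-\rho}+O(\ell^{-3/4}). \tag{14}$$

For each noise level $q$, write $v=v_q$ and $u=(1-v)/2$. Create $d_q=\lfloor\lambda\mathcal D(q)v/w\rfloor$ independent *layers*. In each layer, assign every paper independently and uniformly to one of $G$ groups. Each group $S$ issues the tasks (2) at noise level $q$, with
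$$k=\lceil(wb+8\Delta)/v\rceil,\qquad t_0=\lfloor\alpha b+(1-u)k-4\Delta\rfloor.$$

The gate $L_i$ is a random DNF with $e^{-\rho}=1-u$. The gate $U_i$ adds further independent terms to $L_i$, so that it is a random DNF with $e^{-\rho}=u$. The pairs $(L_i,U_i)$ are independent of each other and of the assignments to groups.

We have $k=\Theta(\ell^4)$ and $\Delta=o(wb)$. So level $q$ uses $d_qGk=(\lambda\mathcal D(q)+o(1))n$ tasks, as required. The second strict inequality in (1) gives, for a constant $c_1>0$,
$$\sum_qd_qB(q)\ge(1+c_1)\ell. \tag{15}$$

**Location of the cuts.** Fix $z$ and $\hat a$. Let $\mathcal E$ be the event that the following hold in every group:

- $\big|\sum_{j\in S}z_j-ab\big|\le\Delta/2$;
- $\big|\sum_iU_i(z)-(1-u)k\big|\le\Delta/2$;
- for every $i\le k$, the number of open indices up to $i$ is within $\Delta$ of $vi$.

By (14), each mean is within $o(\Delta)$ of its stated centre. By Chernoff bounds, each of these $O(n)$ conditions fails with probability $e^{-\Omega(\ell^2)}$. Thus $\Pr[\mathcal E]=1-o(1)$.

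On $\mathcal E$, the number $R(z)$ in (3) is within $2\Delta$ of $(a-\alpha)b+4\Delta$, and at least $wb+7\Delta$ indices are open. Hence
$$1\le R(z)\le(\text{number of open indices})-1. \tag{16}$$

Also, $R(z)$ is within $3\Delta$ of $\hat R=(\hat a-\alpha)b+4\Delta$. Set $\phi_i=U_i$ if $vi\le\hat R-4\Delta$, and $\phi_i=L_i$ if $vi>\hat R+4\Delta$. Set aside the remaining $o(k)$ indices of the group. On $\mathcal E$, (3) gives $f_i(z)=\phi_i(z)$ for every retained index. The choice of gate depends only on $\hat a$, so the $\phi_i$ are independent random DNFs.

**Approximate inference.** Let $\mathcal Z$ be the set of vectors with density in $[\alpha,\alpha+w]$. Then $|\mathcal Z|\le2^{(H+o(1))n}$. Choose $\tilde z\in\mathcal Z$ to maximize the likelihood of the retained reports, treating the tasks as if they were the $\phi_i$.

We show that $\tilde z$ is within distance $\eta n$ of $z$ with probability $1-o(1)$. In doing so we may replace the retained reports by noisy copies of $\phi_i(z)$ with the same noise, since the two agree on $\mathcal E$.

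Let $z'\in\mathcal Z$ have density $a'$ and distance $\tau n$ from $z$. Their common ones have density $a_0=(a+a'-\tau)/2$. In a random DNF, the numbers of terms satisfied by both vectors, by $z$ only, and by $z'$ only are independent Poisson variables. Their means are
$$\rho\,\frac{a_0^r}{\alpha^r},\qquad\rho\,\frac{a^r-a_0^r}{\alpha^r},\qquad\rho\,\frac{a'^r-a_0^r}{\alpha^r}. \tag{17}$$

*Case $\tau\ge\ell^{-1/8}$.* The first mean in (17) is $o(1)$, and the other two are $\rho+o(1)$. So each outcome of $(\phi_i(z),\phi_i(z'))$ has $1+o(1)$ times its probability under an *ideal law*, in which the two bits are independent with mean $1-e^{-\rho}$.

Let $\bar P_i$ be the law of $y_i$ under the ideal law, and put
$$\iota(z')=\sum_i\log_2\frac{\Pr[y_i\mid\phi_i(z')]}{\bar P_i(y_i)}.$$
The vector $\tilde z$ maximizes $\iota$. An input bit of mean $u$ or $1-u$ has mutual information $C(q,v)$ with its report. So the first strict inequality in (1) and Chebyshev's inequality give $\iota(z)\ge(H+c_2)n$ with probability $1-o(1)$, for a constant $c_2>0$.

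Under the ideal law, $\mathbb E\,2^{\iota(z')}=1$. Under the actual law, therefore,
$$\Pr[\iota(z')\ge(H+c_2)n]\le2^{-(H+c_2-o(1))n}.$$
A union bound over $\mathcal Z$ excludes this case.

*Case $\eta<\tau<\ell^{-1/8}$.* Here $a_0\le\max(a,a')(1-\tau/2)$. By (17),
$$\Pr[\phi_i(z)\ne\phi_i(z')]=\Omega(\min(1,r\tau))=\Omega(\ell^{1/8}\tau).$$
By Lemma A.1 and independence, $z'$ ties or beats $z$ with probability at most $\exp(-\Omega(\ell^{1/8}\tau n))$. There are at most $\exp(O(\tau n\ln\ell))$ vectors at this distance. A union bound excludes this case too.

**Exact inference.** Output a vector of maximum likelihood among those within distance $\eta n$ of $\tilde z$, now using the actual tasks $f_i$. If the previous stage succeeded and this one fails, then some $z'$ at distance $t\in[1,2\eta n]$ from $z$ ties or beats $z$. Fix any $z'$ at such a distance.

Call a group *spoiled* if one of its gates differs between $z$ and $z'$. These events are independent of each other and of the assignments to groups. By (17), each has probability $O(krt/n)=O(\ell^{-3})$.

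Call a group *clean* if it is unspoiled and contains exactly one of the $t$ changed papers. In a clean group the open indices are unchanged and $R(z')=R(z)\pm1$. On $\mathcal E$, (3) and (16) then show that exactly one of its tasks distinguishes $z$ from $z'$.

Within a layer, place the $t$ changed papers one at a time. Reveal whether a group is spoiled when it first receives one of them. Call a placement *bad* if its group is spoiled or already holds a changed paper. Each placement is bad with conditional probability at most $t/G+O(\ell^{-3})=O(\ell^{-3})$.

The number $Y$ of clean groups in the layer is at least $t$ minus twice the number of bad placements. Hence
$$\mathbb E\,e^{-B(q)Y}\le e^{-B(q)t}\big(1+O(\ell^{-3})\big)^t.$$
There are $O(\ell)$ independent layers. By Lemma A.1 and (15),
$$\Pr[\mathcal E\text{ holds and }z'\text{ ties or beats }z]\le n^{-(1+c_1-o(1))t}.$$
Summing over at most $n^t$ vectors $z'$, and then over $t\ge1$, gives $o(1)$. ∎

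### C.4 ARBITRARY INTERVALS

*Proof of Theorem 4.1(2).* Include $\lceil\sqrt n\rceil$ direct reviews of independently and uniformly chosen papers, all at one noise level $q$. If their mean report is $\bar y$, put $\hat a=(\bar y-q)/(1-2q)$. Chebyshev's inequality gives $|\hat a-a|\le n^{-1/5}$ with probability $1-o(1)$ for every $z$. It also gives $|a-\pi|\le n^{-1/5}$ with probability $1-o(1)$. Given $z$, this hint is independent of all other tasks and reports.

Let $I'$ be $[\alpha,\beta]$ enlarged by $3n^{-1/5}$ on each side. Below we apply Lemma 4.4 with $\gamma/2$ in place of $\gamma$.

It suffices, for each fixed $\delta>0$, to achieve load $(1+\delta)\Lambda(H,\kappa)$ and error at most $\delta$ for all large $n$. If this failed for infinitely many $n$, it would fail along a subsequence with $\alpha\to\alpha_0$ and $\kappa\to\kappa_0\in[0,\infty]$. We consider such a subsequence.

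If $\kappa_0<\infty$, then $H\to h(\alpha_0)$. Apply Lemma 4.4 at the left endpoint of $I'$, with parameters slightly larger than $h(\alpha_0)$ and $\kappa_0$. Continuity of $\Lambda$ gives the required load.

If $\kappa_0=\infty$, fix a large constant $K$. Cover $I'$ by $(1+o(1))\kappa/K$ intervals of length $K/\ell$, with consecutive ones overlapping in length $2n^{-1/5}$. For each interval, issue the protocol of Lemma 4.4 with parameters $(1,K)$ and load $\lambda^*+1+K/\bar B>\Lambda(1,K)$. Infer $z$ from an interval that contains $[\hat a-n^{-1/5},\hat a+n^{-1/5}]$. The error is $o(1)$, and the total load is
$$(1+o(1))\,\kappa\Big(\frac1{\bar B}+\frac{\lambda^*+1}K\Big).$$
Since $\Lambda(H,\kappa)\ge\kappa/\bar B$, a large enough $K$ gives the required load. ∎

*Proof of Corollary 4.2.* The first two statements follow from Theorem 4.1 and Proposition 3.1. For the necessity of $\kappa\to0$, note that $\kappa\ge\kappa_0>0$ implies $\Lambda(H,\kappa)/H\ge\Lambda(1,\kappa_0)>\lambda^*$.

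For the last statement, Theorem 4.1(1) on $[\gamma,1-\gamma]$ gives $\lambda\ge(1-2\gamma-o(1))\ell/\bar B$ for every fixed $\gamma$. Conversely, give each paper $\lceil\lambda\mathcal D(q)\rceil$ direct reviews at each level $q$. By Lemma A.1 the error is at most $ne^{-\lambda\bar B}$, which vanishes for $\lambda=(\ell+\sqrt\ell)/\bar B$. ∎

## D PROOFS AND DETAILS FOR SECTION 5

*Proof of Theorem 5.1.* Fix $\delta\in(0,1/4)$. Add $\lceil\delta n\rceil$ fictitious good papers and equally many fictitious bad ones. Substituting these constants keeps every task monotone. The enlarged vector has length $n'=(1+2\delta+o(1))n$ and density $a\in[\delta/2,1-\delta/2]$.

In the first phase, obtain $\hat a$ as in Appendix C.4, simulating any review of a fictitious paper. Let $\alpha$ be $\hat a-(n')^{-1/5}$, clipped to $[\delta/4,1-\delta/4]$.

In the second phase, apply Lemma 4.4 to the enlarged vector with this $\alpha$ and with $H=1$, $\kappa=\delta\bar B$ and $\lambda=\lambda^*+2\delta$. Proposition 3.1 gives $\lambda>\Lambda(H,\kappa)$. With probability $1-o(1)$ the hint is accurate, and then $a\in[\alpha,\alpha+\kappa/\ln n']$.

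The error is thus $o(1)$ uniformly in $z$, and the load ratio is $(1+2\delta)(\lambda^*+2\delta)+o(1)$. Letting $\delta\to0$ slowly enough completes the proof. ∎
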